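\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\textsf{TREP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\title{TREP: Reaching the Unique Fixed Point of Full-Covariance\\
Expectation Propagation with Multivariate Log-Concave Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation propagation (EP) is a standard way to combine Bayesian inferences across clients.
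In this use, each site is the likelihood of an entire local dataset, and it is approximated by a Gaussian factor with a full precision matrix.
EP seeks a saddle point of an energy that is not convex in the usual parameters, and it has not been known whether different runs can settle on different answers when all sites are log-concave.
We prove that they cannot.
For a Gaussian prior and arbitrary multivariate log-concave sites, including nonsmooth sites and convex constraints, full-covariance EP has exactly one fixed point with proper cavities.
This point minimizes a geodesically convex function.
The main difficulty is that cavity precisions do not commute with changes of covariance.
We overcome it by extending the variance inequality behind the Gaussian (B)-theorem to nonsymmetric matrices: $\Var(z^\top Xz)\le 2\,\E|Xz|^2$ for every matrix $X$ and every centered $1$-strongly log-concave vector $z$.
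We then give a single-loop method, two-rate expectation propagation (\alg), which samples clients and accepts Monte Carlo moments.
For $n$ sites that are $L$-smooth and exact moments, it reaches the fixed point in $\mathrm{poly}(n,L)\log(1/\epsilon)$ rounds, with a contraction factor independent of the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Expectation propagation~\cite{minka01,opper05} is among the most widely used methods of approximate Bayesian inference.
It writes a posterior as a product of a prior and several factors, called sites, and replaces every site by a Gaussian factor.
The factors are tuned until putting back any one true site leaves the mean and covariance unchanged.
Since each update involves a single site, EP suits data that are split across machines, and it underlies several methods for distributed and federated inference~\cite{xu14,hasenclever17,vehtari20,guo23}.
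There a site is the likelihood of a client's whole dataset, so it depends on all coordinates of the parameter.

The theory of EP lags behind this practice.
Its fixed points are stationary points of a min-max problem whose outer part is nonconvex in the usual parameters.
Double-loop algorithms~\cite{heskes02,opper05,seeger11} reach some stationary point, but their guarantees do not say which one, or how quickly.
Multimodal targets can have several fixed points~\cite{dehaene18}.
Log-concave sites have long been expected to behave better~\cite[Section 3.6]{rw06}.
In their experiments with such sites, Seeger and Nickisch~\cite{seeger11} found that different solvers always reached the same energy, and noted that the theory did not guarantee this.
Multivariate sites add a geometric difficulty.
Each contributes its own precision matrix, and in general no basis diagonalizes all of them.
This leaves a basic question:
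\emph{Does full-covariance EP with multivariate log-concave sites define a single approximation, and can a single-loop method compute it at a guaranteed rate?}

We show that the answer to both parts is yes. Our contributions are the following.
\begin{itemize}
\item We prove existence and uniqueness of the fixed point in every dimension and for any number of log-concave sites (Theorem~\ref{thm:unique}). The theorem needs no smoothness, no similarity between clients and no large-sample limit. It extends to power EP and to block-diagonal approximations (Corollary~\ref{cor:variants}).
\item We prove a sharp variance inequality for quadratic forms of strongly log-concave vectors (Theorem~\ref{thm:var}). It removes the symmetry requirement from the inequality of Cordero-Erausquin, Fradelizi and Maurey~\cite{cfm04}, and can improve on it by an arbitrarily large factor.
\item We propose \alg{} (\underline{t}wo-\underline{r}ate \underline{e}xpectation \underline{p}ropagation), which uses one learning rate at the clients and another at the server. For smooth sites it converges globally and linearly under client sampling, up to a controllable Monte Carlo error (Theorem~\ref{thm:alg}).
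\end{itemize}

\begin{table}[htbp]
\centering
\caption{Guarantees for Gaussian EP with $n$ log-concave sites. The last entry counts rounds with exact moments and $L$-smooth sites. Uniqueness does not require smoothness.}
\medskip
\begin{tabular}{llcc}
\toprule
Work & Result & Uniqueness & Global rate\\
\midrule
Double loop~\cite{heskes02,opper05,seeger11} & reaches a stationary point & -- & --\\
Large-data limit~\cite{dehaene18} & a fixed point near the mode & -- & --\\
Stochastic updates~\cite{hasenclever17,so24} & unbiased site updates & -- & --\\
\midrule
This paper & reaches the global minimizer & yes & $\mathrm{poly}(n,L)\log(1/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:main} states the problem, the uniqueness theorem and the algorithm, and Section~\ref{sec:conclusion} concludes.
All proofs are in the appendix.

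\section{Related work}\label{sec:related}

\textbf{1) Expectation Propagation:}
The min-max formulation is developed in~\cite{minka01,heskes02,opper05,hasenclever17}.
Log-concavity keeps the updates well defined~\cite{gehre14}.
Dehaene and Barthelm\'e bounded the error of a fixed point under strong log-concavity and derivative bounds~\cite{dehaene15}.
They also showed that in the large-data limit EP behaves like Newton's method, and can diverge as it does~\cite{dehaene18}.
For Gaussian belief propagation, Watanabe~\cite{watanabe26} recently gave a model whose free energy has a unique local minimum but whose iteration is unstable under every damping.
Updates that tolerate Monte Carlo noise were proposed in~\cite{hasenclever17,so24}.
Like the EP-$\eta$ update of~\cite{so24}, our client step is linear in the estimated moments before clipping.
The Gaussian variational objective is known to be convex for log-concave models~\cite{challis13}, but that argument does not apply to the EP energy.
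We know of no published uniqueness theorem for the model studied here.
Geodesic convexity on positive definite matrices is a familiar tool in covariance estimation~\cite{wiesel12}.

\textbf{2) Variance Inequalities:}
Cordero-Erausquin, Fradelizi and Maurey~\cite{cfm04} proved the (B)-theorem by halving the Poincar\'e constant for functions whose gradient has mean zero; see also~\cite{harge08}.
We use their duality argument.
Our second ingredient is Fathi's symmetric Stein kernel~\cite{fathi19}, which is built from the moment map studied in~\cite{klartag14}.
Chen and Klartag~\cite{chen26} and Letwin~\cite{letwin26} used this kernel, together with the $H^{-1}$ inequality of~\cite{barthe20}, to bound variances of quadratic forms of isotropic log-concave vectors.
The idea of adapting the Euclidean structure to the quadratic form comes from~\cite{letwin26}.
Those bounds lose a constant factor at the Gaussian, whereas EP requires a bound that is exact there.

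\textbf{3) Federated Min-Max Optimization:}
Stored client corrections with separate client and server learning rates appear in SCAFFOLD~\cite{scaffold20} and, for min-max problems, in SAGDA~\cite{sagda22}.
We use this design, with the site approximations as the stored corrections.
Our convergence proof follows the analyses of descent-ascent methods in~\cite{lin20,sagda22}, which control the primal function together with the error of the inner player.

\section{Problem statement and algorithm design}\label{sec:main}

We want a Gaussian approximation of
\begin{equation}\label{eq:target}
\pi(x)\propto p_0(x)\prod_{i=1}^n e^{-V_i(x)},\qquad x\in\R^d,\qquad p_0=\mathcal N(\mu_0,I),
\end{equation}
where client $i$ holds $V_i$.
EP is affine invariant, so any nondegenerate Gaussian prior reduces to this form.
We identify $q=\mathcal N(m,\Sigma)$ with the pair $(m,\Sigma)$ and write $\Lambda=\Sigma^{-1}$.
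Pairs consisting of a vector and a symmetric matrix carry the inner product
\[
\langle(a,B),(a',B')\rangle=a^\top a'+\tfrac12\tr(BB').
\]
Norms and gradients of pairs refer to it.
For $P\succ0$, the \emph{tilted law} $\rho_i(m,g,P)$ has density
\begin{equation}\label{eq:tilted}
\frac{1}{Z_i(m,g,P)}\exp\Big(-V_i(x)+g^\top z-\tfrac12z^\top Pz\Big),\qquad z=x-m.
\end{equation}

\begin{assum}[Log-Concave Sites]\label{a:convex}
Each $V_i:\R^d\to\R\cup\{+\infty\}$ is convex, and $\bigcap_i\inte\dom V_i\neq\emptyset$.
\end{assum}

The next two assumptions are used only for the algorithm.

\begin{assum}[Smooth Sites]\label{a:smooth}
Each $V_i$ is finite and has an $L$-Lipschitz gradient.
\end{assum}

\begin{assum}[Unbiased Moments]\label{a:noise}
Given a tilted law with $P\succeq I/(2n)$, mean $m+e$ and covariance $C$, a client can use fresh randomness to produce $(\hat e,\hat C)$ with $\E(\hat e,\hat C)=(e,C)$ and $\E\|(\hat e,\hat C)-(e,C)\|^2\le\sigma^2$.
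\end{assum}

Exact moments give $\sigma=0$.
The sample mean and sample covariance of $K\ge2$ independent draws give $\sigma^2=\mathcal O(n^2d^2/K)$, because the Brascamp--Lieb inequality bounds $\E|x-\E x|^4$ by $\mathcal O(n^2d^2)$.

\begin{defn}[Fixed Point]\label{def:fp}
Quadratics $Q_1,\dots,Q_n$, taken modulo constants and with Hessians $H_i$, form an EP fixed point if
\begin{enumerate}
\item[(i)] $q\propto p_0\prod_ie^{-Q_i}$ is a Gaussian law $\mathcal N(m,\Sigma)$;
\item[(ii)] each cavity $qe^{Q_i}$ is proper, that is, $P_i:=\Lambda-H_i\succ0$;
\item[(iii)] each law $\rho_i(m,\nabla Q_i(m),P_i)\propto qe^{Q_i-V_i}$ has mean $m$ and covariance $\Sigma$.
\end{enumerate}
\end{defn}

\subsection{The fixed point of full-covariance EP}

Put $\kappa=1/(2n)$ and define
\begin{align}
\varphi_i(q;g,P)&=-\log Z_i(m,g,P)-\tfrac12\tr(P\Sigma)+\tfrac12\log\det(2\pi e\Sigma),\notag\\
G_i(q)&=\sup_{g\in\R^d,\;P\succeq\kappa I}\varphi_i(q;g,P),\qquad
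\Phi(q)=\KL(q\|p_0)+\sum_{i=1}^nG_i(q).\label{eq:Phi}
\end{align}
Where the constraints $P\succeq\kappa I$ are inactive, $\Phi$ is the usual EP free energy.
We will show that they are inactive at every fixed point.

Any two covariances can be written as $\Sigma_0=AA^\top$ and $\Sigma_1=Ae^{\Theta}A^\top$ with $\Theta$ diagonal.
The \emph{geodesic} from $q_0$ to $q_1$ is
\begin{equation}\label{eq:geo}
q_t=\mathcal N\big((1-t)m_0+tm_1,\;Ae^{t\Theta}A^\top\big),\qquad 0\le t\le1.
\end{equation}
Convexity of $\Phi$ along these curves rests on the following inequality.

\begin{theorem}[Nonsymmetric Variance Inequality]\label{thm:var}
Let $x$ have density proportional to $\exp(-V(x)-\frac12x^\top Px)$, where $V:\R^d\to\R\cup\{+\infty\}$ is convex and $P\succ0$. Put $z=x-\E x$. For every $u\in\R^d$ and every $X\in\R^{d\times d}$,
\[
\Var\big(z^\top P(u+Xz)\big)\le u^\top Pu+2\,\E\big[(Xz)^\top P(Xz)\big].
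\]
\end{theorem}

Equality holds when $V=0$ and $PX$ is symmetric.
The argument of~\cite{cfm04} covers symmetric $PX$.
To compare the two statements, choose coordinates with $\Cov z=I$ and $P=\mathrm{diag}(p_j)$, and let $B$ be symmetric.
The choices $X=P^{-1}B$ and $X_{jk}=2B_{jk}/(p_j+p_k)$ give, respectively,
\[
\Var(z^\top Bz)\le\sum_{j,k}B_{jk}^2\Big(\frac1{p_j}+\frac1{p_k}\Big)
\qquad\text{and}\qquad
\Var(z^\top Bz)\le\sum_{j,k}B_{jk}^2\,\frac{4}{p_j+p_k}.
\]
The first bound is the known one.
The two agree for diagonal $B$, which is all that scalar sites or diagonal approximations require.
Off the diagonal their ratio is unbounded, and our proof for full covariances needs the second bound with its exact constant.

\begin{theorem}[Existence and Uniqueness]\label{thm:unique}
Under Assumption~\ref{a:convex}, $\Phi$ is strictly convex along every nonconstant geodesic in its domain and has a unique minimizer $q^\star$. EP has exactly one fixed point $(Q_i^\star)_i$, and its Gaussian approximation is $q^\star$.
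\end{theorem}

Initialization, update order and damping therefore cannot change the answer of a run that converges to a fixed point with proper cavities.

\subsection{The Two-Rate Expectation Propagation (\alg) Algorithm}

Let $\Pi_{[a,b]}$ clip the eigenvalues of a symmetric matrix to $[a,b]$.
This is the Frobenius projection onto $\{aI\preceq B\preceq bI\}$.
We write $\Pi=\Pi_{[\kappa,\infty)}$.

\begin{algorithm}[t]
\caption{Two-Rate Expectation Propagation (\alg).}\label{alg:trep}
\begin{algorithmic}[1]
\STATE Initialize $q=p_0$ and $Q_i=0$ for all $i$. The server stores $q$ and $\bar Q=\sum_iQ_i$.
\FOR{$t=0,\dots,T-1$}
\STATE The server draws a uniform subset $S_t$ of $b$ clients and sends them $q=\mathcal N(m,\Sigma)$.
\FOR{each client $i\in S_t$}
\STATE Form the cavity: $g=\nabla Q_i(m)$ and $P=\Pi(\Lambda-H_i)$.
\STATE Obtain moment estimates $(\hat e,\hat C)$ for $\rho_i(m,g,P)$.
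\STATE Set $g^+=g-\eta_l\hat e$ and $P^+=\Pi\big(P+\eta_l(\hat C-\Sigma)\big)$.
\STATE Replace $Q_i$ by the quadratic with gradient $g^+$ at $m$ and Hessian $\Pi_{[-\kappa,L]}(\Lambda-P^+)$.
\STATE Send the change in $Q_i$ to the server.
\ENDFOR
\STATE The server updates $\bar Q$ and replaces $q$ by the Gaussian proportional to $q^{1-\eta_g}\big(p_0e^{-\bar Q}\big)^{\eta_g}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A round of Algorithm~\ref{alg:trep} has two parts.
\begin{enumerate}
\item \emph{At the clients:} A sampled client moves its cavity, at rate $\eta_l$, so as to reduce the mismatch between the tilted moments and those of $q$. This is a projected ascent step on $\varphi_i$, except that the covariance replaces the second moment about $m$. The replacement keeps the step stable when the tilted mean is far from $m$. Other clients stay idle.
\item \emph{At the server:} Ordinary EP would set $q\propto p_0e^{-\bar Q}$. The server instead moves a fraction $\eta_g$ of the way there in natural parameters, which lets the stored sites keep up with $q$.
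\end{enumerate}

We measure the error in both the approximation and the sites after $t$ rounds:
\[
\mathcal E_t=\|q_t-q^\star\|^2+\sum_{i=1}^n\big\|\big(\nabla Q_{i,t}(m^\star),H_{i,t}\big)-\big(\nabla Q_i^\star(m^\star),H_i^\star\big)\big\|^2.
\]

\begin{theorem}[Convergence Rate of \alg]\label{thm:alg}
There is an absolute constant $c$ with the following property. Under Assumptions~\ref{a:convex}--\ref{a:noise}, let $\chi=2n(1+L)$ and $\Gamma=\chi^c$. If the learning rates satisfy
\[
0<\eta_l\le\frac1\Gamma,\qquad 0<\eta_g\le\frac{b\,\eta_l}{n\,\Gamma},
\]
then
\[
\E\,\mathcal E_T\le\underbrace{\Gamma\Big(1-\frac{\eta_g}{\Gamma}\Big)^T\mathcal E_0}_{\text{initial error}}
+\underbrace{\frac{\Gamma\,b\,\eta_l^2\sigma^2}{\eta_g}}_{\text{Monte Carlo error}}.
\]
The bound also holds from any initialization with $\frac12I\preceq\Lambda\preceq(1+nL)I$ and $-\kappa I\preceq H_i\preceq LI$.
\end{theorem}

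Client sampling slows the contraction but leaves no residual error.
The learning rates depend neither on the dimension nor on the initial error.
Taking $\eta_g=b\eta_l/(n\Gamma)$ makes the second term $n\Gamma^2\eta_l\sigma^2$, which gives the following.

\begin{corollary}[Round Complexity]
Let $\eta_l=\min\{1/\Gamma,\;\epsilon^2/(2n\Gamma^2\sigma^2)\}$ and $\eta_g=b\eta_l/(n\Gamma)$. Then $\E\,\mathcal E_T\le\epsilon^2$ once
\[
T\ge\frac{n\Gamma^3}{b}\max\Big\{1,\frac{2n\Gamma\sigma^2}{\epsilon^2}\Big\}\log\frac{2\Gamma\mathcal E_0}{\epsilon^2}.
\]
\end{corollary}

The number of rounds is thus logarithmic in $1/\epsilon$ with exact moments, or with $K\ge d^2/\epsilon^2$ draws per client update.

\subsection{Variants of EP: powers and block-diagonal covariances}

Power EP~\cite{minka04} with powers $\alpha_i\in(0,1]$ uses the cavity $qe^{\alpha_iQ_i}$ and the tilted law $qe^{\alpha_i(Q_i-V_i)}$ in Definition~\ref{def:fp}.
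Block-diagonal EP fixes a partition of the coordinates, requires every $H_i$ to be block diagonal, and matches the mean and the diagonal blocks of the covariance.
It includes Gaussian EP on a loopy factor graph with vector-valued variables.

\begin{corollary}[Power and Block-Diagonal EP]\label{cor:variants}
Under Assumption~\ref{a:convex}, for any powers $\alpha_i\in(0,1]$ and any partition, EP for~\eqref{eq:target} has exactly one fixed point with proper cavities.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Full-covariance EP with a Gaussian prior and multivariate log-concave sites is a geodesically convex problem with one solution.
The proof rests on a nonsymmetric form of the variance inequality behind the (B)-theorem.
For smooth sites, \alg{} computes this solution at a linear rate while contacting only a sample of the clients in each round.
Our convergence result concerns \alg{} and not the unmodified EP iteration.
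It assumes unbiased moment estimates, and we have not optimized the exponent $c$.

\appendix
\section{Proof}

We use the following known facts about a probability density $\rho\propto e^{-U}$ on $\R^d$.
For a vector field $\xi$ with Jacobian $D\xi$, write $\delta\xi=\nabla U^\top\xi-\operatorname{div}\xi$.

\begin{enumerate}
\item[(F1)] \emph{Brascamp--Lieb~\cite{bl76}.} If $U-\frac12x^\top Px$ is convex and $P\succ0$, then $\Var f\le\E[\nabla f^\top P^{-1}\nabla f]$. In particular $\Cov\rho\preceq P^{-1}$.
\item[(F2)] \emph{Talagrand's inequality~\cite{ov00}.} Under the same hypothesis, $\KL(\nu\|\rho)\ge\frac12\inf\E[(y-x)^\top P(y-x)]$, where the infimum is over couplings of $y\sim\nu$ and $x\sim\rho$.
\item[(F3)] \emph{Integration by parts.} For polynomials $f$,
\[
\E[f\,\delta\xi]=\E[\nabla f^\top\xi],\qquad \E(\delta\xi)^2=\E\tr\big((D\xi)^2\big)+\E[\xi^\top\nabla^2U\,\xi].
\]
This holds for smooth $U$ and $\xi\in C_c^\infty$. It also holds for affine $\xi$ if $U$ is strongly convex with a Lipschitz gradient. In that case constant fields give the Cram\'er--Rao bound $\Cov\rho\succeq(\E\nabla^2U)^{-1}$.
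\item[(F4)] \emph{Density~\cite{cfm04}.} If $U$ is smooth and strongly convex, then $\{\delta(\nabla\phi):\phi\in C_c^\infty\}$ is dense among the mean-zero functions in $L^2(\rho)$. By a linear change of variables, so is $\{\delta(M\nabla\phi):\phi\in C_c^\infty\}$ for any fixed $M\succ0$.
\item[(F5)] \emph{Symmetric Stein kernel~\cite[Theorem 2.3 and Corollary 2.4]{fathi19}.} If $\rho$ is centered and $U$ is smooth with $\nabla^2U\succeq I$, there is a field $\tau$ of symmetric matrices with $0\preceq\tau\preceq I$ such that $\E[x^\top\xi]=\E\tr(\tau D\xi)$ for all $\xi\in C_c^\infty$. Cutting off linear fields gives $\E\tau=\Cov\rho$.
\end{enumerate}

\subsection{Proof for the variance inequality}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Replacing $(z,u,X)$ by $(P^{1/2}z,P^{1/2}u,P^{1/2}XP^{-1/2})$ reduces the claim to $P=I$.
We may also assume that $V$ is smooth.
Indeed, mollified Moreau envelopes give smooth convex functions that converge to $V$ almost everywhere and share an affine minorant, so all moments converge by dominated convergence.
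Thus $z$ has a centered density proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U\succeq I$.

Let $C=\Cov z$ and $f=u^\top z+z^\top Xz$, so that $\nabla f=(u+Xz)+X^\top z$.
Fix $\varepsilon>0$ and choose
\[
M=(X^\top X+\varepsilon I)^{-1},\qquad\text{which satisfies}\qquad XMX^\top\preceq I.
\]
For $\phi\in C_c^\infty$, put $\xi=M\nabla\phi$ and $N=M^{1/2}\nabla^2\phi\,M^{1/2}$.
Then $\tr((D\xi)^2)=\|N\|_F^2$.
By (F4) and (F3),
\begin{align}
\Var f&=\sup_\phi\big\{2\E[f\,\delta\xi]-\E(\delta\xi)^2\big\}\notag\\
&\le\sup_\phi\Big\{\underbrace{2\E[(u+Xz)^\top\xi]-\E|\xi|^2}_{A_1}+\underbrace{2\E[z^\top X\xi]-\E\|N\|_F^2}_{A_2}\Big\}.\label{eq:split}
\end{align}
Completing the square gives $A_1\le\E|u+Xz|^2=|u|^2+\E|Xz|^2$.

For $A_2$, apply (F5) to the field $X\xi$:
\[
\E[z^\top X\xi]=\E\tr(\tau XM\nabla^2\phi)=\E\tr\big(M^{-1/2}\tau XM^{1/2}N\big).
\]
Completing the square in $N$, and then using $XMX^\top\preceq I$ and $\tau^2\preceq\tau$, we get
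\begin{align*}
A_2&\le\E\big\|M^{-1/2}\tau XM^{1/2}\big\|_F^2=\E\tr\big(M^{-1}\tau XMX^\top\tau\big)\\
&\le\E\tr(M^{-1}\tau^2)\le\tr(M^{-1}C)=\E|Xz|^2+\varepsilon\tr C.
\end{align*}
Insert both bounds into~\eqref{eq:split} and let $\varepsilon\to0$.
\end{proof}

\subsection{Proof for existence and uniqueness}

We drop the client index when only one site is involved.

\begin{lemma}[Best Response]\label{lem:br}
The function $G$ is lower semicontinuous, and it is finite exactly when $m\in\inte\dom V$.
On that set the supremum in~\eqref{eq:Phi} is attained at a unique pair $(g^q,P^q)$, which is continuous in $q$.
The law $\rho^q=\rho(m,g^q,P^q)$ has mean $m$, and its covariance $C^q$ satisfies
\begin{equation}\label{eq:kkt}
C^q\preceq\Sigma,\qquad(\Sigma-C^q)(P^q-\kappa I)=0.
\end{equation}
Moreover, $H^q:=\Lambda-P^q\succeq-\kappa I$, and $G$ is continuously differentiable with $\nabla G(q)=(g^q,H^q)$.
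\end{lemma}

\begin{proof}
The function $\varphi$ is smooth, since $V$ has an affine minorant and $m$ enters~\eqref{eq:tilted} only through a polynomial.
Hence its supremum $G$ is lower semicontinuous.
If the tilted law has mean $m+e$ and covariance $C$, then
\begin{equation}\label{eq:gradphi}
\nabla_{(g,P)}\varphi=(-e,\;C+ee^\top-\Sigma),\qquad\nabla_q\varphi=(g-Pe,\;\Lambda-P).
\end{equation}
The second derivative in a nonzero direction of $(g,P)$ is minus the variance of a nonconstant polynomial, so $\varphi$ is strictly concave in $(g,P)$.

If $m\notin\inte\dom V$, there is a vector $v$ with $v^\top z<0$ almost everywhere on $\dom V$.
Then $Z(m,sv,\kappa I)\to0$ as $s\to\infty$, and $G=+\infty$.

Otherwise, choose $r>0$ such that $r^2\le\lambda_{\min}(\Sigma)/2$ and $V$ is bounded near the ball $\{|z|\le r\}$.
Restricting the integral to $\{|z|\le r,\ g^\top z\ge r|g|/2\}$ gives
\[
\varphi\le\mathrm{const}-\tfrac r2|g|-\tfrac14\lambda_{\min}(\Sigma)\tr P.
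\]
Such a bound holds locally uniformly in $q$, so the maximizer exists, is unique and is continuous in $q$.
By~\eqref{eq:gradphi}, its optimality conditions are $e=0$ and~\eqref{eq:kkt}.
Danskin's theorem and~\eqref{eq:gradphi} give $\nabla G$.

Finally, let $P^\circ=P^q-\kappa I$. By~\eqref{eq:kkt} and (F1),
\[
(P^\circ)^{1/2}\Sigma(P^\circ)^{1/2}=(P^\circ)^{1/2}C^q(P^\circ)^{1/2}\preceq(P^\circ)^{1/2}(P^q)^{-1}(P^\circ)^{1/2}\preceq I.
\]
Thus $P^\circ\preceq\Lambda$, which is $H^q\succeq-\kappa I$.
\end{proof}

\begin{lemma}[Geodesic Convexity of One Site]\label{lem:gconv}
The function $\tilde G(q)=G(q)+\frac\kappa2\tr\Sigma$ is convex along every geodesic in its domain.
\end{lemma}

\begin{proof}
Fix an interior point $q=q_t$ of a geodesic~\eqref{eq:geo}.
Write $(g,P,C)=(g^q,P^q,C^q)$ and $P^\circ=P-\kappa I$.
With $u=m_1-m_0$ and $X=\frac12A\Theta A^{-1}$, we have
\[
m_{t+s}=m+su,\qquad\Sigma_{t+s}=e^{sX}\Sigma e^{sX^\top},\qquad X\Sigma=\Sigma X^\top.
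\]
Define the feasible curve $P_s=\kappa I+e^{-sX^\top}P^\circ e^{-sX}$ and the smooth function
\[
\psi(s)=\varphi(q_{t+s};g,P_s)+\tfrac\kappa2\tr\Sigma_{t+s}.
\]
Then $\psi(s)\le\tilde G(q_{t+s})$, with equality at $s=0$.
The quantity $\tr((P_s-\kappa I)\Sigma_{t+s})$ is constant and $\log\det\Sigma_{t+s}$ is affine.
So $\psi(s)$ differs from $-\log Z(m+su,g,P_s)$ by an affine function.

At $s=0$,
\[
\dot P=-X^\top P^\circ-P^\circ X,\qquad\ddot P=(X^\top)^2P^\circ+2X^\top P^\circ X+P^\circ X^2.
\]
The exponent $g^\top(z-su)-\frac12(z-su)^\top P_s(z-su)$ has first and second derivatives
\[
-g^\top u+z^\top Pu+z^\top P^\circ Xz\qquad\text{and}\qquad-u^\top Pu+2u^\top\dot Pz-\tfrac12z^\top\ddot Pz.
\]
Since $\E z=0$ under $\rho^q$,
\[
\psi''(0)=u^\top Pu+\tr(X^2CP^\circ)+\tr(X^\top P^\circ XC)-\Var\big(z^\top Pu+z^\top P^\circ Xz\big).
\]
Apply Theorem~\ref{thm:var} with the matrix $P^{-1}P^\circ X$.
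Here $P^\circ X$ is in general not symmetric.
Because $P^\circ P^{-1}P^\circ\preceq P^\circ$, the variance is at most $u^\top Pu+2\tr(X^\top P^\circ XC)$.
Therefore
\begin{equation}\label{eq:psi}
\psi''(0)\ge\tr(X^2CP^\circ)-\tr(X^\top P^\circ XC)\ge\tr(X^2\Sigma P^\circ)-\tr(P^\circ X\Sigma X^\top)=0.
\end{equation}
The second inequality uses $CP^\circ=\Sigma P^\circ$ and $C\preceq\Sigma$ from~\eqref{eq:kkt}.
The equality uses $X\Sigma X^\top=X^2\Sigma$.

Suppose that the continuous function $t\mapsto\tilde G(q_t)$ were not convex.
After adding $\varepsilon t^2$ for a small $\varepsilon>0$ and subtracting a chord, it would have an interior local maximum.
The minorant $\psi$ at that point, modified in the same way, would also have a local maximum there.
Its second derivative is at least $2\varepsilon$ by~\eqref{eq:psi}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
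\emph{Strict convexity.}
Since $n\kappa=1/2$, we have $\Phi=\Phi_0+\sum_i\tilde G_i$, where
\[
\Phi_0(q)=\tfrac12|m-\mu_0|^2+\tfrac14\tr\Sigma-\tfrac12\log\det\Sigma-\tfrac d2.
\]
Let $a_k$ be the columns of $A$ and $\theta_k$ the diagonal entries of $\Theta$. Along~\eqref{eq:geo},
\begin{equation}\label{eq:strong}
\frac{d^2}{dt^2}\Phi_0(q_t)=|m_1-m_0|^2+\frac14\sum_k\theta_k^2e^{t\theta_k}|a_k|^2.
\end{equation}
This is positive unless $q_0=q_1$, so Lemma~\ref{lem:gconv} gives strict convexity.
The domain of $\Phi$ is open and contains the geodesic between any two of its points.
Hence $\Phi$ has at most one stationary point.

\emph{A minimizer exists.}
Let $\ell_i$ be an affine minorant of $V_i$.
Testing~\eqref{eq:Phi} with $g=\nabla\ell_i$ and $P=\Lambda+\kappa I$ gives $\tilde G_i(q)\ge\ell_i(m)$.
Thus $\Phi\ge\Phi_0+\sum_i\ell_i$, and the right side has compact sublevel sets in $\R^d\times\{\Sigma\succ0\}$.
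As $\Phi$ is lower semicontinuous and finite somewhere, it attains its minimum at a point $q^\star$.
This point is stationary, where by Lemma~\ref{lem:br}
\begin{equation}\label{eq:gradPhi}
\nabla\Phi(q)=\Big(m-\mu_0+\sum_ig_i^q,\;\;I-\Lambda+\sum_iH_i^q\Big).
\end{equation}

\emph{The minimizer gives a fixed point.}
At $q=q^\star$, let $Q_i$ have gradient $g_i^q$ at $m$ and Hessian $H_i^q$.
The vanishing of~\eqref{eq:gradPhi} says exactly that $q\propto p_0\prod_ie^{-Q_i}$.
It also gives
\[
P_i^q=I+\sum_{j\ne i}H_j^q\succeq(1-(n-1)\kappa)I\succ\kappa I.
\]
So the cavities are proper, and~\eqref{eq:kkt} forces $C_i^q=\Sigma$.

\emph{There is no other fixed point.}
At any fixed point, $m$ is the mean of a density supported in $\dom V_i$, so $m\in\inte\dom V_i$.
By (F1), $\Sigma\preceq P_i^{-1}$, that is, $H_i\succeq0$ for every $i$.
Hence $P_i=I+\sum_{j\ne i}H_j\succeq I$ is feasible.
Moment matching and~\eqref{eq:gradphi} show that $(\nabla Q_i(m),P_i)$ is a stationary point of the concave function $\varphi_i(q;\cdot)$, so it equals $(g_i^q,P_i^q)$.
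Condition (i) of Definition~\ref{def:fp} now gives $\nabla\Phi(q)=0$.
Thus $q=q^\star$, and this determines every $Q_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
Let $w_i=1/\alpha_i\ge1$ and $\kappa=1/(2\sum_iw_i)$.
Define $G_i$ from the site $\alpha_iV_i$, with $\Sigma$ and $P$ restricted to be block diagonal, and set $\Phi=\KL(q\|p_0)+\sum_iw_iG_i$.

Lemma~\ref{lem:br} holds with $C^q$ replaced by its block-diagonal part, because $C^q\preceq(P^q)^{-1}$ passes to diagonal blocks.
In Lemma~\ref{lem:gconv} we can take $A$, and hence $X$, block diagonal.
The traces in~\eqref{eq:psi} then depend only on the block-diagonal part of $C$, so that lemma holds too.
Again $\Phi=\Phi_0+\sum_iw_i\tilde G_i$ has exactly one stationary point.

Now let $Q_i$ have gradient $w_ig_i^q$ at $m$ and Hessian $w_iH_i^q$.
Stationarity is equivalent to $q\propto p_0\prod_ie^{-Q_i}$, and it implies
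\[
P_i^q=I+(w_i-1)H_i^q+\sum_{j\ne i}w_jH_j^q\succeq(\tfrac12+\kappa)I.
\]
The constraints are inactive, so we obtain a fixed point.
Conversely, at any fixed point (F1) gives $H_i\succeq0$, so $P_i=I+(1-\alpha_i)H_i+\sum_{j\ne i}H_j\succeq I$.
As before, $(\alpha_i\nabla Q_i(m),P_i)$ is then the best response and $q$ is stationary.
\end{proof}

\subsection{Proof for \alg}

From here on, Assumptions~\ref{a:convex}--\ref{a:noise} hold.
We write $x\lesssim y$ if $x\le\chi^{c'}y$ for an absolute constant $c'$, and $x\asymp y$ if also $y\lesssim x$.
Since $\chi\ge2$, this notation absorbs numerical constants.
The symbols $\Gamma_1,\Gamma_2,\dots$ denote fixed positive powers of $\chi$.

Let $\Omega=\{q:\frac12I\preceq\Lambda\preceq(1+nL)I\}$, a convex set of pairs $(m,\Sigma)$.
The algorithm keeps $-\kappa I\preceq H_i\preceq LI$.
The new $\Lambda$ is a convex combination of $\Lambda$ and $I+\sum_iH_i$, so all iterates lie in $\Omega$.
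For $q\in\Omega$, both $P^q$ and the matrix $P$ of Line~5 have eigenvalues in $[\kappa,1+nL+\kappa]$.
Every tilted law below therefore has a potential $U$ with
\begin{equation}\label{eq:curv}
I/\chi\preceq\nabla^2U\preceq\chi I\quad\text{almost everywhere}.
\end{equation}
By (F1) and (F3), its covariance obeys the same bounds.

\begin{lemma}[Variance of Quadratics]\label{lem:quad}
Under~\eqref{eq:curv}, every quadratic $f$ with Hessian $B$ satisfies $\Var f\asymp|\E\nabla f|^2+\|B\|_F^2$.
\end{lemma}

\begin{proof}
Let $J=\E|\nabla f|^2=|\E\nabla f|^2+\tr(BCB)$, where $C$ is the covariance.
Then $J\asymp|\E\nabla f|^2+\|B\|_F^2$ and $\|B\|_F^2\le\chi J$.
By (F1), $\Var f\le\chi J$.
For $\xi=\nabla f$, (F3) gives $\Cov(f,\delta\xi)=J$ and $\E(\delta\xi)^2\le\|B\|_F^2+\chi J\le2\chi J$.
By Cauchy--Schwarz, $\Var f\ge J/(2\chi)$.
\end{proof}

\begin{lemma}[Lipschitz Best Response]\label{lem:lip}
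We have $H^q\preceq LI$ and $q^\star\in\Omega$. For $q,q'\in\Omega$,
\[
\|(g^q,H^q)-(g^{q'},H^{q'})\|\lesssim\|q-q'\|,\qquad\|\nabla\Phi(q)-\nabla\Phi(q')\|\lesssim\|q-q'\|.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:kkt} and Cram\'er--Rao, $\Sigma\succeq C^q\succeq(P^q+LI)^{-1}$, so $H^q\preceq LI$.
Together with $H_i^\star\succeq0$, this gives $q^\star\in\Omega$.

Write $\lambda=(g,P)$.
For a direction $\dot\lambda=(a,-B)$, put $f=a^\top z+\frac12z^\top Bz$.
The derivative of $\varphi$ in this direction is $-\E f+\frac12\tr(B\Sigma)$.
At $\lambda^q=(g^q,P^q)$ we have $\E z=0$, and so
\[
\partial^2_{\lambda\lambda}\varphi[\dot\lambda,\dot\lambda]=-\Var f,\qquad
\partial^2_{q\lambda}\varphi[\dot q,\dot\lambda]=a^\top\dot m-\Cov(f,\dot m^\top P^qz)+\tfrac12\tr(B\dot\Sigma).
\]
By Lemma~\ref{lem:quad}, $\Var f\asymp\|\dot\lambda\|^2$, and the mixed derivative is $\lesssim\|\dot q\|\|\dot\lambda\|$ in absolute value.
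Adding the optimality conditions at $q$ and $q'$ gives
\[
\big\langle\nabla_\lambda\varphi(q';\lambda^{q'})-\nabla_\lambda\varphi(q;\lambda^q),\;\lambda^{q'}-\lambda^q\big\rangle\ge0.
\]
Since $\lambda^{q'}\to\lambda^q$ as $q'\to q$, a first-order expansion at $(q,\lambda^q)$ yields
$\limsup_{q'\to q}\|\lambda^{q'}-\lambda^q\|/\|q'-q\|\lesssim1$.
This holds at every point of the convex set $\Omega$, so $\lambda^q$ is Lipschitz there with a constant $\lesssim1$.
So is $\Sigma\mapsto\Lambda$.
The two bounds follow from $H^q=\Lambda-P^q$ and~\eqref{eq:gradPhi}.
\end{proof}

\begin{lemma}[Growth and Gradient Domination]\label{lem:pl}
For $q\in\Omega$, $\|q-q^\star\|^2\asymp\Phi(q)-\Phi(q^\star)\le8\chi\|\nabla\Phi(q)\|^2$.
\end{lemma}

\begin{proof}
Take the geodesic from $q_0=q$ to $q_1=q^\star$ and let $\varrho^2=|m_1-m_0|^2+\|\Theta\|_F^2$.
We have $|a_k|^2\ge\lambda_{\min}(\Sigma_0)\ge1/\chi$ and $e^{\theta_k}|a_k|^2\ge\lambda_{\min}(\Sigma_1)\ge1/\chi$.
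By~\eqref{eq:strong} and Lemma~\ref{lem:gconv}, $t\mapsto\Phi(q_t)$ is strongly convex with modulus $\varrho^2/(4\chi)$.
Also $\Sigma_t\preceq(1-t)\Sigma_0+t\Sigma_1\preceq2I$, so $\|\dot q_t\|\le2\varrho$.
Strong convexity at $t=1$ and at $t=0$ gives
\[
\frac{\|q-q^\star\|^2}{32\chi}\le\frac{\varrho^2}{8\chi}\le\Phi(q)-\Phi(q^\star)\le2\varrho\|\nabla\Phi(q)\|-\frac{\varrho^2}{8\chi}\le8\chi\|\nabla\Phi(q)\|^2.
\]
Finally, $\Phi(q)-\Phi(q^\star)\lesssim\|q-q^\star\|^2$ by Lemma~\ref{lem:lip}.
\end{proof}

\begin{lemma}[One Client Update]\label{lem:client}
Fix $q\in\Omega$. Let $D_i=\|(\nabla Q_i(m),H_i)-(g_i^q,H_i^q)\|^2$, and let $D_i'$ be its value after Lines 5--8. There is $\Gamma_1$ such that, for $\eta_l\le1/\Gamma_1$,
\[
\E D_i'\le(1-\eta_l/\Gamma_1)D_i+\eta_l^2\sigma^2.
\]
\end{lemma}

\begin{proof}
We have $P^q\succeq\kappa I$ and $-\kappa I\preceq H^q\preceq LI$, so the projections in Lines 5 and 8 do not increase the distance to the best response.
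It remains to analyze Line 7.

Let $\lambda=(g,P)$ be the pair from Line 5, and let its tilted law $\rho$ have mean $m+e$ and covariance $C$.
By~\eqref{eq:kkt}, $P^q=\Pi(P^q+\eta_l(C^q-\Sigma))$.
Put $h=(-e,C-C^q)$.
Nonexpansiveness of $\Pi$ and Assumption~\ref{a:noise} give
\begin{equation}\label{eq:step}
\E\|\lambda^+-\lambda^q\|^2\le\|\lambda-\lambda^q\|^2+2\eta_l\langle\lambda-\lambda^q,h\rangle+\eta_l^2\|h\|^2+\eta_l^2\sigma^2.
\end{equation}
We compare the first three terms with $\mathcal K=\KL(\rho^q\|\rho)$.
Write $a=g-g^q$, $B=P^q-P$ and $f=a^\top z+\frac12z^\top Bz$, so that $\rho\propto\rho^qe^f$.

\emph{The inner product.} We have
\[
\mathcal K+\KL(\rho\|\rho^q)=\E_\rho f-\E_{\rho^q}f=-\langle\lambda-\lambda^q,h\rangle+\tfrac12e^\top Be.
\]
By (F2), $\KL(\rho\|\rho^q)\ge\frac12e^\top P^qe\ge\frac12e^\top Be$.
Hence $\langle\lambda-\lambda^q,h\rangle\le-\mathcal K$.

\emph{The length of the step.}
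Let $W$ be the quadratic Wasserstein distance between $\rho$ and $\rho^q$.
Then $|e|\le W$, and (F2) gives $W^2\le2\chi\mathcal K$.
Let $(y,y')$ be an optimal coupling with both means subtracted, so that $\E|y-y'|^2\le W^2$.
Then
\[
C-C^q=\E[(y-y')y^\top]+\E[y'(y-y')^\top].
\]
Cauchy--Schwarz gives $\|\E[vy^\top]\|_F^2\le\|\Cov y\|_{\mathrm{op}}\,\E|v|^2$ for any random vector $v$.
Thus $\|C-C^q\|_F\le2\sqrt\chi\,W$, and $\|h\|^2\lesssim\mathcal K$.

\emph{The distance.}
The gradient of a potential has mean zero under its own law, so $g=\E_\rho\nabla V+Pe$ and $g^q=\E_{\rho^q}\nabla V$.
Hence $|a|\le(L+\|P\|_{\mathrm{op}})W$, and $|a|^2\lesssim\mathcal K$.
The laws $\rho_s\propto\rho^qe^{sf}$, $0\le s\le1$, satisfy~\eqref{eq:curv}.
By Taylor's formula and Lemma~\ref{lem:quad},
\[
\mathcal K=\log\E_{\rho^q}e^f-\E_{\rho^q}f=\int_0^1(1-s)\Var_{\rho_s}(f)\,ds\gtrsim\|B\|_F^2.
\]
Therefore $\|\lambda-\lambda^q\|^2\lesssim\mathcal K$.

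Choose $\Gamma_1$ with $\|h\|^2\le\Gamma_1\mathcal K$ and $\|\lambda-\lambda^q\|^2\le\Gamma_1\mathcal K$.
For $\eta_l\le1/\Gamma_1$, the two middle terms of~\eqref{eq:step} sum to at most $-\eta_l\mathcal K\le-\eta_l\|\lambda-\lambda^q\|^2/\Gamma_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $D=\sum_iD_i$ and define the potential function
\[
\mathcal L=\Phi(q)-\Phi(q^\star)+D.
\]
Within a round, $D'$ denotes the value after the client updates, and a superscript $+$ denotes values after the server update.
Put $\eta=\eta_g$ and $\beta=b\eta_l/(n\Gamma_1)\le1$.
For $\Gamma\ge\Gamma_1$, Lemma~\ref{lem:client} and uniform sampling give, conditionally on the past,
\begin{equation}\label{eq:D}
\E D'\le(1-\beta)D+b\eta_l^2\sigma^2.
\end{equation}

With the updated sites, define the server's residual
\[
r=(v,R)=\Big(m-\mu_0+\sum_i\nabla Q_i(m),\;\;I-\Lambda+\sum_iH_i\Big).
\]
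By~\eqref{eq:gradPhi}, $\|r-\nabla\Phi(q)\|^2\le nD'$.
The server update is $\Lambda^+=\Lambda+\eta R$ and $m^+=m-\eta\Sigma^+v$.
Thus $q^+-q=-\eta(\Sigma^+v,\Sigma^+R\Sigma)$, and since $q,q^+\in\Omega$,
\[
\|q^+-q\|\le4\eta\|r\|,\qquad\langle r,q^+-q\rangle\le-\eta\|r\|^2/\chi^2.
\]
Lemma~\ref{lem:lip} and Young's inequality now give
\begin{equation}\label{eq:descent}
\Phi(q^+)\le\Phi(q)-\frac{\eta}{2\chi^2}\|r\|^2+\Gamma_2\eta D'+\Gamma_2\eta^2\|r\|^2.
\end{equation}
The server update changes $\nabla Q_i(m)$ by $H_i(m^+-m)$, and moves each best response by $\lesssim\|q^+-q\|$.
So $\sqrt{D^+}-\sqrt{D'}\lesssim\eta\|r\|$, which implies
\begin{equation}\label{eq:track}
D^+\le(1+\beta/4)D'+\Gamma_3\eta^2\|r\|^2/\beta.
\end{equation}

The condition on $\eta_g$ says that $\eta/\beta\le\Gamma_1/\Gamma$.
If $c$ is large enough, adding~\eqref{eq:descent} and~\eqref{eq:track} therefore gives
\[
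\mathcal L^+\le\Phi(q)-\Phi(q^\star)-\frac{\eta}{4\chi^2}\|r\|^2+(1+\beta/3)D'.
\]
By Lemma~\ref{lem:pl},
\[
\|r\|^2\ge\tfrac12\|\nabla\Phi(q)\|^2-nD'\ge\frac{\Phi(q)-\Phi(q^\star)}{16\chi}-nD'.
\]
Increasing $c$ so that $\eta\le\beta/2$, we obtain
\[
\mathcal L^+\le\Big(1-\frac{\eta}{64\chi^3}\Big)\big(\Phi(q)-\Phi(q^\star)\big)+(1+\beta/2)D'.
\]
Take expectations, and use~\eqref{eq:D} together with $(1+\beta/2)(1-\beta)\le1-\beta/2\le1-\eta$:
\[
\E\mathcal L_{t+1}\le\Big(1-\frac{\eta}{64\chi^3}\Big)\E\mathcal L_t+2b\eta_l^2\sigma^2.
\]
Iterating,
\[
\E\mathcal L_T\le\Big(1-\frac{\eta}{64\chi^3}\Big)^T\mathcal L_0+\frac{128\chi^3\,b\,\eta_l^2\sigma^2}{\eta}.
\]

It remains to compare $\mathcal L_t$ with $\mathcal E_t$.
The sites $Q_i^\star$ are the best responses at $q^\star$.
By Lemma~\ref{lem:lip} and $\|H_i\|_{\mathrm{op}}\le\chi$, the square root of the sum in $\mathcal E_t$ differs from $\sqrt D$ by $\lesssim\|q_t-q^\star\|$.
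With Lemma~\ref{lem:pl}, this gives $\mathcal L_t\asymp\mathcal E_t$.
A final increase of $c$ proves the theorem.
\end{proof}

\end{document}
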